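# On the Number of Non-Dominated Outcomes in Fully Ranked TCP-nets

Claude

*Autonomous unpublished manuscript*

## Abstract

TCP-nets let a user state that one attribute is more important than another, so that compromises can be compared when hard constraints exclude the ideal outcome. We ask how many non-dominated outcomes can remain once such pairwise statements rank all $n$ attributes. We consider conditionally acyclic nets whose tables totally order the values of each attribute. If every attribute has at least three values, the answer is at most the Fibonacci number $F_n$. This holds for all constraints, however large the domains, and even if the ranking is conditional. The bound is attained with $\max(3,n-1)$ values per attribute. For unconditional rankings of attributes with $d$ values each, $3\le d\le n$, we determine the maximum up to absolute constant factors. It is $\varphi^n/(\log_d n)^{\gamma}$, where $\varphi$ is the golden ratio and $\gamma=\log_3(\sqrt5/2)=0.1015\ldots$.

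## 1. Introduction

A system that chooses on behalf of a user can rarely offer the outcome she likes best. Budgets and production rules exclude it, and the system returns the feasible outcomes that no other feasible outcome dominates. The length of this list measures how much of the decision is still left to the user.

Brafman, Domshlak, and Shimony (2006) introduced TCP-nets with this situation in mind. These networks add statements of relative importance to the CP-nets of Boutilier et al. (2004). The statement $X\rhd Y$ says that any improvement in $X$ outweighs any loss in $Y$, all else being equal. Their Search-TCP procedure lists non-dominated outcomes, comparing each new candidate with those already found. They also note that a lexicographic order assumes more than pairwise importance does, since it lets one attribute outweigh all the later ones together.

Suppose that a user has answered enough pairwise questions to rank all her attributes. Read lexicographically, her answers leave one optimal feasible outcome. *How many can they leave when they are read as a TCP-net?*

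For $n$ independent binary attributes with a fixed ranking, this is a classical problem in disguise. By a theorem of Stanley (1980), the answer has order $2^n/n^{3/2}$. One might expect it to grow with the domains. We show that it falls exponentially as soon as each attribute has a third value, and then stays bounded as the domains grow.

Our results concern conditionally acyclic nets with totally ordered table rows, in which the importance statements rank all the variables in every context.

- If all domains have at least three values, at most $F_n$ feasible outcomes are non-dominated (Theorem 1). Conditional preferences and conditional importance are both allowed.
- This bound is attained for every domain size $d\ge\max(3,n-1)$ (Theorem 2).
- If the ranking is unconditional and all domains have size $d$, where $3\le d\le n$, the worst case is $\Theta\big(\varphi^n/(\log_d n)^\gamma\big)$, with $\gamma=\log_3(\sqrt5/2)$ and constants independent of $n$ and $d$ (Theorem 3).

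Section 2 gives the definitions. Section 3 proves the Fibonacci bound. Section 4 reduces unconditional rankings to an order on digit strings, and Section 5 estimates the largest antichain of that order. Section 6 discusses open questions and related work.

## 2. TCP-nets, Rankings, and Width

We first recall the model of Brafman et al. (2006), and then state our question formally.

### 2.1 TCP-nets

A TCP-net $\mathcal N$ has $n$ variables with finite domains. An *outcome* assigns a value to every variable. There are three kinds of arcs.

- The *cp-arcs* specify the parents of each variable $X$. For each assignment to the parents, the conditional preference table (CPT) of $X$ orders the values of $X$.
- An *i-arc* asserts $X\rhd Y$.
- A *ci-arc* joins $X$ and $Y$ and has a set of *selector* variables, containing neither $X$ nor $Y$. For each assignment to the selectors, its table asserts $X\rhd Y$, or $Y\rhd X$, or nothing.

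A statement $X\rhd Y$ is *in force* at an outcome $o$ if it is asserted by an i-arc, or by a ci-arc under the selector values in $o$. Let $G(o)$ be the directed graph consisting of the cp-arcs, arcs from each selector to both ends of its ci-arc, and an arc $X\to Y$ for each statement $X\rhd Y$ in force at $o$. The net is *conditionally acyclic* if every $G(o)$ is acyclic.

A *CP-flip* changes one variable to a better value, given its parents. An *I-flip* along a statement $X\rhd Y$ in force changes $X$ to a better value and sets $Y$ arbitrarily. A strict partial order satisfies the net exactly when it makes every flip an improvement, and every conditionally acyclic net has such an order (Brafman et al., 2006, Definition 6 and Theorem 1). Hence such a net entails that $o'$ is preferred to $o$ exactly when a nonempty sequence of flips leads from $o$ to $o'$. We then write $o\prec o'$ and say that $o'$ *dominates* $o$.

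### 2.2 Ranked Nets

**Definition 1** A conditionally acyclic TCP-net is *ranked* if every CPT row is a total order and, at every outcome, the statements in force include a chain $Y_1\rhd Y_2\rhd\cdots\rhd Y_n$ through all the variables. It is *statically ranked* if, in addition, such a chain is formed by i-arcs.

**Definition 2** The *width* of a net is the largest size of an *antichain*, that is, a set of outcomes none of which dominates another.

Under any hard constraints, the non-dominated feasible outcomes form an antichain. Conversely, any antichain can be made the feasible set. So the width is exactly the largest number of non-dominated solutions over all hard constraints.

The *chain net* $Q_{n,d}$ has the i-arcs $X_1\rhd\cdots\rhd X_n$ and no other arcs. Each variable takes the values $0,\dots,d-1$, and larger values are better. We write its outcomes as words.

**Example 1 (Apartment)** A tenant grades rent, commute, size, and view as poor (0), fair (1), or good (2), and ranks them in that order of importance. Her net is $Q_{4,3}$. The apartments $2100$, $2021$, and $1222$ are pairwise incomparable, as Lemma 4 will show. By Theorem 1, no four of the 81 possible apartments are. ◇

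We use $F_1=F_2=1$, $F_n=F_{n-1}+F_{n-2}$, and $\varphi=(1+\sqrt5)/2$.

## 3. The Fibonacci Bound

Throughout this section, $\mathcal N$ is ranked and every domain has at least three values. The chain at $o$ is the unique topological order of $G(o)$, and we denote it by $\pi(o)$. We begin with three auxiliary lemmas.

**Lemma 1** *If $o'$ agrees with $o$ on the first $j<n$ variables of $\pi(o)$, then $\pi(o)$ and $\pi(o')$ begin with the same $j+1$ variables, in the same order.*

**Proof:** A ci-arc incident to one of these $j+1$ variables has all its selectors among the first $j$. These variables therefore have the same incoming arcs in $G(o)$ and $G(o')$. So some topological order of $G(o')$ begins with them, and $G(o')$ has only one topological order. □

A *context* $\mathbf u$ is the restriction of an outcome $o$ to an initial segment of $\pi(o)$. Let $[\mathbf u]$ be the set of outcomes extending it. By Lemma 1, an incomplete context has a well-defined *next variable* $X$, whose parents it assigns. We number the values of $X$ as $0,1,\dots$ from worst to best under $\mathbf u$, and write $\mathbf ua$ for the context extended by value number $a$.

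If $Y$ is the next variable of $\mathbf ua$, any selectors of the statement $X\rhd Y$ precede $X$. Thus

$$X\rhd Y \text{ is in force at every outcome of } [\mathbf u]. \tag{1}$$

The next lemma says that an improvement by two steps outweighs all the later variables together.

**Lemma 2** *If $a'\ge a+2$, $o\in[\mathbf ua]$, and $o'\in[\mathbf ua']$, then $o\prec o'$.*

**Proof:** We use induction on the number of variables not assigned by $\mathbf u$. If the next variable $X$ is the only one, a CP-flip suffices.

Otherwise, let $\mathbf w=\mathbf u(a+1)$, and let $Y$ be its next variable. By (1), an I-flip along $X\rhd Y$ leads from $o$ to some $p\in[\mathbf w0]$. Another such flip leads from some $p'\in[\mathbf w2]$ to $o'$. By induction, $p\prec p'$. □

An improvement by one step also suffices, provided that neither outcome is extreme on the following variable.

**Lemma 3** *Let $o\in[\mathbf u\,a\,y]$ and $o'\in[\mathbf u\,(a+1)\,y']$. If $y$ is not the best value in its context and $y'$ is not the worst in its context, then $o\prec o'$.*

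**Proof:** Let $X$, $Y$, $Y'$ be the next variables of $\mathbf u$, $\mathbf ua$, $\mathbf u(a+1)$. If $\mathbf u$ leaves only two variables unassigned, one I-flip suffices. Otherwise put
$$\mathbf w=\mathbf u\,a\,(y+1),\qquad \mathbf w'=\mathbf u\,(a+1)\,(y'-1),$$
and let $Z$, $Z'$ be their next variables. We make two observations.

1. Every member of $[\mathbf w2]$ dominates $o$. Indeed, an I-flip along $Y\rhd Z$ takes $o$ into $[\mathbf w0]$, and Lemma 2 applies.
2. For every variable $U$ not assigned by $\mathbf w'$ and every value of $U$, some $q\in[\mathbf w']$ has that value and satisfies $q\prec o'$. If $U=Z'$, obtain $q$ from $o'$ by undoing an I-flip along $Y'\rhd Z'$. If $U\ne Z'$, take any $q\in[\mathbf w'0]$ with the required value. By Lemma 2, it is dominated by the member of $[\mathbf w'2]$ that the first case supplies.

Within $[\mathbf u]$, membership in $[\mathbf w2]$ prescribes the values of $X$, $Y$, and $Z$. Put $(U,U')=(Z,Y)$ if $Z\neq Y'$, and $(U,U')=(Y,Z)$ if $Z=Y'$. In both cases $\mathbf w'$ does not assign $U$, and $U'\in\{Y,Y'\}$.

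By the second observation, choose $q\in[\mathbf w']$ with $q\prec o'$ in which $U$ has its prescribed value. Obtain $p$ from $q$ by giving $X$ and $U'$ their prescribed values. Then $p\in[\mathbf w2]$, so $o\prec p$. By (1), an I-flip along $X\rhd U'$ leads from $p$ to $q$. □

**Theorem 1** *A ranked TCP-net with $n$ variables, each having at least three values, has width at most $F_n$.*

**Proof:** We show that an antichain $\mathcal A\subseteq[\mathbf u]$ has at most $F_m$ members when $\mathbf u$ leaves $m\ge1$ variables unassigned. For $m\le2$, any two members of $[\mathbf u]$ are related by a single flip.

Let $m\ge3$. By Lemma 2, $\mathcal A\subseteq[\mathbf ua]\cup[\mathbf u(a+1)]$ for some $a$. If one of these two parts of $\mathcal A$ is empty, then $|\mathcal A|\le F_{m-1}$.

Otherwise, by Lemma 3, either all members of the first part give their next variable its best value, or all members of the second part give theirs its worst value. One part therefore lies in a context with $m-2$ unassigned variables, and $|\mathcal A|\le F_{m-1}+F_{m-2}$. □

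The ranking assumption cannot simply be dropped. Take an acyclic net with only i-arcs, totally ordered domains of size $d$, and no chain through all the variables. It has two topological orders that differ by exchanging adjacent variables $X$ and $Y$, and both corresponding lexicographic orders satisfy the net. Fix the other variables. The $d$ outcomes in which the value numbers of $X$ and $Y$ sum to $d-1$ then form an antichain, so the width is unbounded in $d$.

## 4. Statically Ranked Nets

From now on all domains have size $d$, and $b=d-1$. Let $W(n,d)$ be the largest width of a statically ranked net with $n$ such variables.

### 4.1 The Chain Net Is the Worst Case

For a word $x\in\{0,\dots,b\}^n$, define its *prefix values* by
$$V_0(x)=0,\qquad V_j(x)=bV_{j-1}(x)+x_j .$$
Note that the base is one less than the number of letters. An *elementary flip* at $j<n$ raises $x_j$ by one and changes $x_{j+1}$ from $b$ to $0$. An elementary flip at $n$ raises $x_n$ by one. In both cases $V_j$ rises by one and no other prefix value changes.

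**Lemma 4** *In $Q_{n,d}$, we have $x\preceq y$ if and only if $V_j(x)\le V_j(y)$ for all $j$. In that case $y$ can be reached from $x$ by elementary flips.*

**Proof:** Put $c_j=V_j(y)-V_j(x)$, so that
$$c_{j+1}=bc_j+y_{j+1}-x_{j+1}. \tag{2}$$
If $y$ arises from $x$ by raising one letter and changing at most one later letter, then (2) gives $c_j\ge0$ for all $j$. This proves necessity.

Conversely, let $x\ne y$ and all $c_j\ge0$. Take the largest $j$ with $c_j\ge1$ and $x_j<b$. It exists because the first position at which the words differ qualifies. If $j<n$, then $x_{j+1}=b$, since otherwise (2) shows that $j+1$ also qualifies. So an elementary flip at $j$ is available. It lowers $c_j$ by one, and we finish by induction on $\sum_jc_j$. □

The proof also shows that adding all the arcs $X_i\rhd X_j$, $i<j$, does not change the order. The words of Example 1 have prefix values $(2,5,10,20)$, $(2,4,10,21)$, and $(1,4,10,22)$, and so are pairwise incomparable.

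Wilson, Dubois, and Prade (2019) proved that CP-nets respect Pareto dominance between the sets of preferences that outcomes violate. The next proof extends that principle to I-flips.

**Lemma 5** *For $d\ge2$, $W(n,d)$ is the width of $Q_{n,d}$.*

**Proof:** Let $\mathcal N$ be statically ranked by $X_1\rhd\cdots\rhd X_n$. Encode an outcome by the word whose $i$th letter is the position of its $X_i$-value in the applicable CPT row, counting the worst as $0$. Since parents precede their children, this is a bijection.

Suppose that an elementary flip at $j$ leads from the word $x$ of $o$ to the word $y$ of $o'$. We show that $o\prec o'$. By Lemma 4, it follows that antichains of $\mathcal N$ are encoded by antichains of $Q_{n,d}$.

Let $i\ne j+1$. Under the parent values in $o$, there are $d-x_i$ values of $X_i$ at least as good as its value in $o$. Under the parent values in $o'$, there are $y_i+1$ values at most as good as its value in $o'$. Since $y_i\ge x_i$, these two sets share a value $\mu_i$. For $i=j$ they share at least two, and we choose $\mu_j$ different from the value in $o$.

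Starting from $o$, visit $i=n,\dots,1$, skipping $j+1$, and move $X_i$ to $\mu_i$. The parents of $X_i$ still have their original values, so every change is an improvement. If $j<n$, make the move at $j$ an I-flip that gives $X_{j+1}$ its value in $o'$.

Now visit $i=1,\dots,n$, and move $X_i$ to its value in $o'$. Its parents already have their final values, so again every change is an improvement. □

For $d=2$ the prefix values are partial sums, and $Q_{n,2}$ is the poset known as $M(n)$. Stanley (1980) proved that its width is the largest coefficient of $\prod_{i=1}^n(1+q^i)$, which has order $2^n/n^{3/2}$. Thus Theorem 1 fails for binary variables. **We assume $d\ge3$ from here on.**

### 4.2 Fibers and Borrows

The *fiber* $L_v$ is the set of words with $V_n(x)=v$. We consider only nonempty fibers. Write
$$v=e_0b^n+e_1b^{n-1}+\dots+e_n,\qquad 0\le e_1,\dots,e_n\le b-1,$$
and call $e_1\cdots e_n$ the *digit string* of $v$. The *borrows* of $x\in L_v$ are
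$$\beta_j=\lfloor v/b^{n-j}\rfloor-V_j(x),\qquad 0\le j\le n .$$
Define matrices, with rows and columns indexed by $0,1$:
$$T_0=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad T_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad T_e=\begin{pmatrix}1&1\\0&0\end{pmatrix}\quad(e\ge2).$$
For $b=2$, the following description is essentially that of McConville, Propp, and Sagan (2025).

**Lemma 6** *Borrows put $L_v$ in bijection with the $0$–$1$ sequences satisfying $\beta_0=e_0$, $\beta_n=0$, and $T_{e_j}[\beta_{j-1},\beta_j]=1$ for all $j\ge1$. Dominance within $L_v$ is the reverse of the coordinatewise order on borrows. In particular, $|L_v|=(T_{e_1}\cdots T_{e_n})[e_0,0]$.*

**Proof:** A word of length $r$ has value at most $b(b^r-1)/(b-1)<2b^r$, so each borrow is $0$ or $1$. The word is recovered by $x_j=e_j+b\beta_{j-1}-\beta_j$, and the matrices record exactly when this lies between $0$ and $b$. The claim about dominance follows from Lemma 4. □

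To evaluate these products, put
$$M=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad E=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
Then
$$T_0=JM,\qquad T_1=MJ,\qquad T_e=EMJ\quad(e\ge2). \tag{3}$$

**Theorem 2** *If $d\ge\max(3,n-1)$, then $W(n,d)=F_n$.*

**Proof:** By Theorem 1, we need only an antichain of size $F_n$, and we may assume $n\ge2$. Consider words of length $n-1$, and choose $v$ so that $e_0e_1\cdots e_{n-1}$ alternates between $0$ and $1$ and ends in $0$. By Lemma 6 and (3), $|L_v|=M^{n-1}[0,0]=F_n$.

To each $z\in L_v$ append the letter $\beta_1+\dots+\beta_{n-2}$, which is at most $n-2\le b$. Incomparable words remain incomparable. If $z\prec z'$, then $z$ receives the larger letter, and hence the larger value of $V_n$. So these words become incomparable too. □

## 5. The Width for Small Domains

The last construction needs a large domain to break all the comparabilities in one fiber. With small domains, a large antichain must be spread over many fibers. This section determines the resulting loss.

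**Theorem 3** *Let $\gamma=\log_3(\sqrt5/2)$. There are absolute constants $c,C>0$ such that, for all $3\le d\le n$, the largest width of a statically ranked TCP-net with $n$ variables of $d$ values each satisfies*
$$c\,\frac{\varphi^n}{(\log_d n)^{\gamma}}\ \le\ W(n,d)\ \le\ C\,\frac{\varphi^n}{(\log_d n)^{\gamma}} .$$

By Lemma 5, we may work in $Q_{n,d}$. Below, $c$ and $C$ denote positive absolute constants whose values may change. We put
$$\kappa=2/\sqrt5=3^{-\gamma}.$$
Informally, an isolated break in the alternation of the digits shrinks a fiber by the factor $\kappa$. In return, the freedom to place that break triples the logarithm of the word length that can be handled. About $\log_3\log_d n$ breaks are needed.

A *run* is a nonempty digit string in which each digit after the first is $1$ if its predecessor is $0$, and is $0$ otherwise. There are $b$ runs of each length. Every digit string splits uniquely into maximal runs. We denote their lengths by $g_1,g_2,\dots$, **counting from the right**.

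### 5.1 How an Antichain Meets the Fibers

Fix an antichain $\mathcal A$, and let $\alpha_v=|\mathcal A\cap L_v|/|L_v|$. The next lemma uses the random-chain method of Lubell (1966). It also uses Sperner's theorem (1928), by which an antichain occupies at most the fraction $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le(s+1)^{-1/2}$ of the cube $\{0,1\}^s$.

**Lemma 7**

*(a) $\sum_v\alpha_v\le1$.*

*(b) If a digit string $\sigma$ contains a run of length $g$, then the sum of $\alpha_v$ over all $v$ whose digit string ends in $\sigma$ is at most $12/\sqrt g$.*

**Proof:** (a) For each $j\ge1$ and each possible value $w$ of $V_j$, independently choose $r_j(w)$, distributed as $V_{j-1}$ of a uniformly random word of length $j$ and value $w$. Start from $V_n=v$ and repeatedly set $V_{j-1}=r_j(V_j)$. This produces a word $x^v$ that is uniform on $L_v$.

If $w<w'$, then $r_j(w)\le w/b<w'/b\le r_j(w')+1$, and so $r_j(w)\le r_j(w')$. By Lemma 4, the words $x^v$ always form a chain. At most one of them lies in $\mathcal A$, and taking expectations gives (a).

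(b) We may assume $k=n-|\sigma|\ge0$, and we consider only those $v$ that end in $\sigma$. Let $\psi_v$ be the fraction belonging to $\mathcal A$ among the words of $L_v$ that share their first $k$ letters with $x^v$. Then $\mathbb E\psi_v=\alpha_v$. We show that at most three of the $\psi_v$ are nonzero, and that each is at most $4/\sqrt g$.

Our values $v$ have distinct quotients $\lfloor v/b^{n-k}\rfloor$. Suppose that the quotient of $v'$ exceeds that of $v$ by at least three. Then $x^v\prec x^{v'}$ and $V_k(x^{v'})-V_k(x^v)\ge2$. By (2), a difference of at least two persists whatever the later letters are. So every continuation of the first prefix is dominated by every continuation of the second, and $\psi_v\psi_{v'}=0$. This proves the first assertion.

For the second, note that the run contains $q=\lfloor(g-1)/4\rfloor$ disjoint copies of $0101$. A copy at positions $j-1,\dots,j+2$ imposes the conditions
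$$\beta_{j-2}\ge\beta_{j-1}\le\beta_j\ge\beta_{j+1}\le\beta_{j+2}.$$
Associate with it the triple $(\beta_{j-1},\beta_j,\beta_{j+1})$. Choose a uniform word of $L_v$ with the given prefix, and condition on all borrows outside these triples. The triples are then independent. Each is uniform on a set of at most eight patterns that includes $000$ and $010$.

Call a triple *free* if it shows one of these two patterns. The number $s$ of free triples stochastically dominates a binomial variable with parameters $q$ and $1/4$. Hence
$$\mathbb E\frac1{s+1}\le\frac4{q+1}\le\frac{16}g .$$
Condition further on which triples are free and on the patterns of the others. The word is now uniform on a cube of dimension $s$. Sperner's theorem and the Cauchy–Schwarz inequality give $\psi_v\le\mathbb E(s+1)^{-1/2}\le4/\sqrt g$. □

### 5.2 The Size of a Fiber

The symmetric matrix $A=M/\varphi$ has eigenvalues $1$ and $-\varphi^{-2}$. Its unit eigenvectors $\xi$ and $\eta$ are positive multiples of $(\varphi,1)$ and $(1,-\varphi)$. Direct calculation gives
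$$\xi^{\mathsf T}J\xi=\kappa,\qquad \xi^{\mathsf T}E\xi=\varphi/\sqrt5<\kappa,\qquad \xi^{\mathsf T}JE\xi=1/\sqrt5<\kappa . \tag{4}$$

**Lemma 8** *There are an absolute constant $\theta<1$ and a positive function $f$, independent of $n$ and $d$, such that*
$$f(g)\le\min\{\theta,\ \kappa(1+C/g)\}$$
*and such that every $v$ with maximal runs of lengths $g_1,\dots,g_t$ satisfies*
$$|L_v|\le\kappa^{-1}\varphi^n\prod_{i=1}^tf(g_i).$$

**Proof:** Substitute (3) into Lemma 6. Within a run, the factors between consecutive copies of $M$ cancel. Between maximal runs there remains one of $J$, $E$, $JE$. These matrices and the factors at the two ends have spectral norm one. Thus
$$|L_v|\le\varphi^n\,\|A^{g_t}D_{t-1}A^{g_{t-1}}\cdots D_1A^{g_1}\|,\qquad D_i\in\{J,E,JE\}.$$
Put $S=\xi\xi^{\mathsf T}+\varphi^{-1}\eta\eta^{\mathsf T}$. Then $A^g=S^gO^gS^g$, where $O=\xi\xi^{\mathsf T}-\eta\eta^{\mathsf T}$ is orthogonal. Let $\nu(g,h)$ be the maximum of $\|S^gDS^h\|$ as $D$ ranges over $J$, $E$, $JE$ and their transposes. It follows that
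$$|L_v|\le\varphi^n\prod_{i=1}^{t-1}\nu(g_{i+1},g_i). \tag{5}$$

The function $\nu$ is symmetric and non-increasing in each argument. It has three further properties.

1. $\nu(1,1)<1$. Indeed, $S$ shortens every vector that is not a multiple of $\xi$. So $\|SDS\|=1$ would force $D\xi=\pm\xi$, contrary to (4).
2. By (4), $\lim_{g\to\infty}\nu(1,g)^2=\max_D\|SD\xi\|^2\le\kappa^2+\varphi^{-2}(1-\kappa^2)<0.877<\kappa$.
3. Expanding $S^g=\xi\xi^{\mathsf T}+\varphi^{-g}\eta\eta^{\mathsf T}$ gives
$$\nu(g,h)\le\kappa+\varphi^{-g}+\varphi^{-h}+\varphi^{-g-h}\le\kappa(1+2\varphi^{-g})(1+2\varphi^{-h}).$$

We can therefore choose $\theta<1$ and $g^*$ such that
$$\nu(1,1)\le\theta,\qquad \nu(1,g^*)^2\le\kappa\theta,\qquad \kappa(1+2\varphi^{-g^*})^2\le\theta .$$
Put $f(g)=\theta$ for $g<g^*$, and $f(g)=\kappa(1+2\varphi^{-g})^2$ for $g\ge g^*$. This function has the stated upper bounds, and $f\ge\kappa$. Moreover, $\nu(g,h)^2\le f(g)f(h)$, whether none, one, or both of the arguments are at least $g^*$. Substituting in (5) completes the proof. □

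### 5.3 The Upper Bound

Lemma 7 limits the use of fibers whose run lengths grow very quickly. We now show that all other fibers are small. Put $\omega(g)=4bg(1+\ln g)^2$. Given $R\ge d$ and a value $v$ with run lengths $g_1,\dots,g_t$, define
$$\Lambda_i=R\prod_{j<i}\omega(g_j),\qquad 1\le i\le t+1 .$$

**Definition 3** The value $v$ is *$R$-tame* if $g_i\le\Lambda_i^2$ for all $i\le t$.

**Lemma 9** *The sum of $\alpha_v$ over all $v$ that are not $R$-tame is at most $24b/R$.*

**Proof:** Suppose that $g_i>\Lambda_i^2$. Then the digit string of $v$ ends with a run of length $\lceil\Lambda_i^2\rceil$ followed by its last $i-1$ maximal runs. Once those $i-1$ runs are specified, there are at most $b$ such endings. By Lemma 7(b), they contribute at most $12b/\Lambda_i$ in total.

Since $\sum_{g\ge1}1/(g(1+\ln g)^2)\le2$, the sum of $1/\omega(\text{length})$ over all runs is at most $1/2$. Hence the sum of $\prod_j1/\omega(g_j)$ over all finite sequences of runs, including the empty sequence, is at most $2$. The bound follows. □

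**Lemma 10** *If $R\ge d$ and $v$ is $R$-tame, then $|L_v|\le C\varphi^n(\ln R/\ln n)^\gamma$.*

**Proof:** Put $p_i=\ln\Lambda_i$ and $\rho_i=p_{i+1}/p_i$. We have $p_1=\ln R>1$. Also $p_{t+1}\ge\ln n$, because $\prod_i\omega(g_i)\ge\prod_i(1+g_i)\ge n$. By Lemma 8, it suffices to prove that
$$\prod_{i=1}^tf(g_i)\rho_i^\gamma\le C. \tag{6}$$

Tameness gives $\ln g_i\le2p_i$. Therefore
$$\rho_i\le1+\frac{\ln g_i}{p_i}+\varepsilon_i\le3+\varepsilon_i,\qquad\text{where}\quad \varepsilon_i=\frac{\ln(4b)+2\ln(1+2p_i)}{p_i}. \tag{7}$$
Since $\ln(4b)\le3p_1$, we have $\varepsilon_i\le C\sqrt{p_1/p_i}$.

Define $\delta>0$ by $\theta(1+\delta)^\gamma=1$, and call $i$ *large* if $\rho_i>1+\delta$. An index that is not large contributes a factor of at most one to (6).

At the $r$th large index, $p_i\ge(1+\delta)^{r-1}p_1$. So the sums of $\varepsilon_i$ and of $1/p_i$ over large indices are bounded by absolute constants. In particular, only boundedly many large indices have $\varepsilon_i>\delta/2$. For the other large indices, (7) gives $g_i\ge\ln g_i\ge\delta p_i/2$. Thus the sum of $1/g_i$ over large indices is bounded as well.

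Finally, $\kappa3^\gamma=1$, so a large index contributes at most $(1+C/g_i)(1+\varepsilon_i/3)^\gamma$. The product of these factors is bounded, which proves (6). □

**Proof (Theorem 3, upper bound):** Classify each $v$ by the least integer $s\ge1$ for which it is $d^s$-tame. The sum of $\alpha_v$ over class $s$ is at most $24\cdot3^{2-s}$. This follows from Lemma 7(a) for $s=1$, and from Lemma 9 with $R=d^{s-1}$ for $s\ge2$. By Lemma 10,
$$|\mathcal A|=\sum_v\alpha_v|L_v|\le C\varphi^n\sum_{s\ge1}3^{-s}\left(\frac{s\ln d}{\ln n}\right)^{\gamma}\le C\,\frac{\varphi^n}{(\log_dn)^\gamma}. \qquad\square$$

### 5.4 The Lower Bound

A finite poset whose chains have at most $h$ elements is a union of $h$ antichains (Mirsky, 1971). It is therefore enough to find a large set of words with no long chain.

**Proof (Theorem 3, lower bound):** Put $N=n-1$ and $m_i=4d^{2\cdot3^{i-1}}$ for $i\ge1$. Then
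$$d\,m_1\cdots m_{i-1}=4^{i-1}d^{3^{i-1}}=\tfrac18\,4^i\sqrt{m_i}. \tag{8}$$
Let $t\ge0$ be the largest integer with $3(m_1+\dots+m_t)\le N$. If $t\ge1$, then $m_t\le n$ gives $3^t\le\frac32\log_dn$. This also holds for $t=0$, since $d\le n$. Hence
$$\kappa^t\ge c(\log_dn)^{-\gamma}. \tag{9}$$

*The fibers.* Divide the positions $1,\dots,N$, from right to left, into blocks $B_1,\dots,B_t$ of lengths $3m_1,\dots,3m_t$ and a remaining block $B_{t+1}$. This last block has length less than $3m_{t+1}$, and we ignore it if it is empty.

For each $i\le t$, choose one position in the middle third of $B_i$. Define digits in $\{0,1\}$ by $e_0=0$, $e_1=1$, and the rule that $e_{j+1}=e_j$ exactly when $j$ is a chosen position. This gives $K=m_1\cdots m_t$ distinct fibers of words of length $N$.

Each digit string has $t+1$ maximal runs. Their lengths satisfy $g_1\ge2$ and $g_{i+1}\ge m_i$, so $g_i\ge i+1$ for all $i$. By (3), the size of the fiber is an entry of $M^{g_{t+1}}J\cdots JM^{g_1}$. Entrywise, we have
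$$A^g=\xi\xi^{\mathsf T}+(-\varphi^{-2})^g\eta\eta^{\mathsf T}\ \ge\ (1-\varphi^{2-2g})\,\xi\xi^{\mathsf T}.$$
Since $\prod_{i\ge1}(1-\varphi^{-2i})>0$, it follows from (4) that each of our fibers satisfies
$$|L_v|\ge c\,\varphi^n\kappa^t. \tag{10}$$

*Typical words.* For $z\in L_v$, let $s_i(z)$ be the sum of its borrows over $B_i$. Let $j_i$ be the rightmost position of $B_i$, and call $e_1\cdots e_{j_i}$ the *$i$-stem* of $v$.

Choose $z$ uniformly from $L_v$, and condition on $\beta_{j_i}$. By Lemma 6, the sequence $\beta_0,\dots,\beta_{j_i}$ is a Markov chain whose law depends only on the $i$-stem and on $\beta_{j_i}$.

No three consecutive digits are equal, so any product $P$ of three consecutive matrices $T_{e_j}$ has all entries in $\{1,2,3\}$. The three-step transition probabilities have the form
$$\frac{P[a,a']\,h(a')}{P[a,0]\,h(0)+P[a,1]\,h(1)},$$
where $h$ counts the possible continuations. The two rows of this kernel agree within a factor of $9$, and so have total variation distance at most $8/9$. Consequently, for $j,l\le j_i$,
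$$|\operatorname{Cov}(\beta_j,\beta_l)|\le(8/9)^{\lfloor|j-l|/3\rfloor}.$$
The conditional variance of $s_i$ is therefore at most $54|B_i|\le162m_i$.

Call $z$ *typical* if, for every $i$, $s_i(z)$ is within $13\cdot2^i\sqrt{m_i}$ of its conditional mean given $\beta_{j_i}$. By Chebyshev's inequality, the fraction of $L_v$ that is not typical is at most $\sum_{i\ge1}4^{-i}=1/3$. A fixed $i$-stem has at most two conditional means. So $s_i$ takes at most $C2^i\sqrt{m_i}$ values on all the typical words with that stem.

Let $\mathcal B$ consist of the words $za$, where $z$ is typical in one of our fibers and $a\in\{0,\dots,b\}$. By (10),
$$|\mathcal B|\ge c\,dK\varphi^n\kappa^t. \tag{11}$$

*Chains in $\mathcal B$.* Consider an increasing chain in $\mathcal B$. By Lemma 4, $v=V_N$ never decreases along it, and the last letter $a$ never decreases while $v$ is constant. Thus fewer than $dK$ steps change the pair $(v,a)$. Every other step keeps $v$ fixed and strictly lowers some $s_i$.

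Fix $i$. Since $v$ never decreases, the members of the chain with a given $i$-stem are consecutive. Among them, $\lfloor v/b^{N-j}\rfloor$ is constant for each $j\le j_i$, so $s_i$ never increases. It can therefore decrease at most $C2^i\sqrt{m_i}$ times for each stem.

There are $m_i\cdots m_t$ different $i$-stems. By (8), the number of steps that keep $v$ fixed and lower $s_i$ is at most
$$\frac{dK}{d\,m_1\cdots m_{i-1}}\cdot C2^i\sqrt{m_i}=8C\,dK\,2^{-i}.$$
Summing over $i$, every chain in $\mathcal B$ has at most $C\,dK$ members. By (11) and Mirsky's theorem, $\mathcal B$ contains an antichain of size at least $c\varphi^n\kappa^t$. Now apply (9). □

## 6. Discussion

For ranked nets with at least three values per variable, pairwise importance leaves at most $F_n$ non-dominated outcomes, where a lexicographic reading leaves one. The sizes of the domains matter very little. For static rankings, replacing ternary domains by arbitrarily large ones increases the worst case only by a factor of order $(\log n)^\gamma$.

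Lemma 2 also gives a pruning rule for these nets. In any context, a search for non-dominated solutions need only examine the best value of the next variable that has a feasible completion, and the value immediately below it.

Two questions remain. For conditional rankings with $3\le d\le n$, our results determine the worst case only within a factor of order $(\log_dn)^\gamma$, and we do not know whether the upper bound of Theorem 3 extends to them. Also, width allows arbitrary hard constraints, and restricted constraint languages may admit smaller bounds.

### 6.1 Related Work

Brafman et al. (2006) suggest studying which partial orders TCP-nets express, but do not consider their width. Wilson (2004) gives a richer language in which one variable can outweigh a set of variables, and which captures lexicographic orders. Ahmed and Mouhoub (2021) propose eliciting the missing importance statements of a CP-net in order to obtain a single constrained optimum. Example 1 shows that, under the pairwise semantics used here, a full ranking does not by itself achieve this. We know of no earlier estimates of the width of ranked nets beyond the binary case that follows from Stanley (1980).

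The members of a fiber are the *hyper-$b$-ary expansions* of an integer, counted for $b=2$ by Stern's diatomic sequence. That the largest fibers have Fibonacci size is classical for $b=2$; see Defant (2016) for general $b$. Paulin (2016) studies the next largest values for $b=2$ through continuants and alternating expansions, and Lemma 8 is an estimate in the same spirit. McConville et al. (2025) describe a single fiber with $b=2$ by prefix values and identify it with the lattice of order ideals of a fence. Lemmas 4 and 6 extend that description.

These works count or order the expansions of individual integers. Theorem 3 depends on the comparabilities between different fibers, and Theorem 1 applies even when there is no fixed order of the variables.
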